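# How Many Partners Does a Leader Need? Dynamic Coalitions of Identical Followers Are Bounded or Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who forms dynamic coalitions recruits a few partners in each round and leaves the other players to themselves. We ask how the number of partners must grow with the number of players. We consider $N$ copies of an $n$-state follower, coupled only through the leader's public action, whom the leader must surely bring into a target set at the same time. Our first result is a dichotomy. Either $n-1$ partners per round suffice for every $N$, or $\Omega(N)$ partners are necessary. No intermediate rate, such as $\log N$ or $\sqrt N$, occurs, and the bound $n-1$ is optimal up to a constant factor. Second, deciding which case holds is PSPACE-complete. Third, the exact number of partners is not computable: for each fixed $k\ge2$, it is undecidable whether $k$ partners suffice for every $N$. For one partner, this question is decidable when outsiders have the same moves as partners, and undecidable in general. The dichotomy also covers followers who have ranked preferences over their own temporal goals and join only individually rational coalitions, with $n$ multiplied by the number of ranks.

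## 1 Introduction

A dynamic coalition lets a leader divide her attention over time. Consider a warehouse supervisor who gives one public instruction per round to a fleet of robots. She can also work closely with a few robots and settle exactly how they carry the instruction out. The others decide for themselves. Two questions arise as the fleet grows. With how many robots must she work at once? And can this number be computed from the description of a single robot?

Yilmaz, Kulkarni and Topcu [2025] introduced games on graphs in which a leader announces a coalition and its joint action in every round. They showed by example that changing partners can achieve more than keeping one. Their Assumption 1 allows a single partner per round, however many players there are. Temporary coalitions were also studied by Guelev [2020]. Both works analyze a game with a given set of players.

Teams of unbounded size are the subject of population control. Bertrand et al. [2019] proved that it is EXPTIME-complete to decide whether public instructions alone can synchronize any number of identical adversarial agents. In our terms, they decide whether *zero* partners suffice. For agents that move at random, the problem is decidable [Colcombet et al., 2021] and EXPTIME-complete [Gimbert et al., 2024]. In these models the controller cannot choose the move of an individual agent.

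We study the least number $\kappa(N)$ of partners per round with which the leader can manage $N$ identical followers. To our knowledge, this function has not been considered before.

There are two difficulties. First, plays have no time limit, so even one partner per round adds up to an unbounded number of interventions. Second, interventions can be nested. The leader may have to hold one follower in place while she moves all the others one by one, and each of those moves may require the same again.

Our contributions are the following.

- **Dichotomy.** For followers with $n$ states, either $\kappa(N)\le n-1$ for all $N$, or $\kappa(N)=\Omega(N)$. In the second case, the outsiders need only split evenly among their moves to keep a constant fraction of the team outside the target against $o(N)$ partners.
- **Synthesis.** Deciding between the two cases is PSPACE-complete. In the first case, the leader can fix her public actions in advance and finish in $O(N^{n-1})$ rounds.
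- **Exact coalition size.** For every $j\ge2$, some follower with $5j+3$ states requires exactly $j$ partners in large teams. Whether a given $k\ge2$ suffices for all $N$ is undecidable. For $k=1$, the question is decidable if outsiders and partners have the same moves, and undecidable without this restriction.

Thus we can decide whether the one-partner assumption can be repaired by some constant, and we can name such a constant, but we cannot compute the best one.

Several of our tools have precedents. Monoids with a stabilization operation come from the limitedness problem [Leung, 1991; Simon, 1994] and from the Markov monoid of Fijalkow et al. [2015]. Kirsten [2005] obtained polynomial space by bounding the nesting of stabilizations. Moving agents one at a time is central to Gimbert et al. [2024]. Our undecidability proof uses the budget technique for lossy counters [Dufourd et al., 1998; Mayr, 2003], and our decidability proof for one partner adapts the capacity game of Bertrand et al. [2019]. The new ingredients are a stabilization that describes recruitment, a proof system in which each additional partner corresponds to an additional set in a chain, and the constructions that force the leader to occupy her partners.

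## 2 Preliminaries

**Notation.** For a relation $R\subseteq Q\times Q$, we write $R(S)$ for the image of $S$ and $R^{-1}(T)$ for the set of states with an $R$-successor in $T$. The composition $RR'$ applies $R$ first. Given relations $\Delta_a$ and a word $w=a_1\cdots a_t$, we put $\Delta_w=\Delta_{a_1}\cdots\Delta_{a_t}$. An element $e$ of a monoid is *idempotent* if $ee=e$.

### 2.1 Follower Templates

**Definition 1.** A *template* is a tuple $\mathcal A=(Q,\Sigma,\Delta,D,q_0,F)$. Here $Q$ is a set of $n$ states, $\Sigma$ is a finite set of leader actions, $q_0\in Q$ is initial and $F\subseteq Q$ is the target. For each $a\in\Sigma$ there are relations $D_a\subseteq\Delta_a\subseteq Q\times Q$, with $D_a(q)\neq\emptyset$ for all $q$. The template is *plain* if $D=\Delta$.

The relation $\Delta$ lists the moves that a partner can be asked to make. The relation $D$ lists those that an outsider might choose.

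### 2.2 Factorization Trees

We use the following theorem of Simon [1990]. Let $M$ be a finite monoid. Every nonempty sequence of elements of $M$ is the sequence of leaf labels of an ordered tree of height at most $9|M|$ with two properties. Each internal node is labeled by the product of its children's labels. The children of any node with more than two children all carry the same idempotent label.

## 3 Problem Formulation

**Definition 2.** In the game $\mathcal A[N,k]$, there are $N$ followers, all initially in $q_0$. In each round, the leader announces an action $a$, a set of at most $k$ *partners*, and a $\Delta_a$-move for each partner. The other followers, called *outsiders*, then make arbitrary $D_a$-moves. The leader *wins* if she can ensure that at some time all followers are in $F$. We let $\kappa(N)$ be the least $k$ for which she wins, or $\infty$ if there is none.

Removing a follower never hurts the leader, since she can simulate the missing one. Hence $\kappa$ is nondecreasing. If some $\Delta$-path leads from $q_0$ to $F$, then $\kappa(N)\le N$. Otherwise $\kappa(N)=\infty$ for all $N\ge1$.

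**Problem 1.** Given a template, determine the growth of $\kappa$, and decide whether a given number of partners suffices for all $N$.

**Preferences.** Templates can express preferences and consent. Let $(Q,\Sigma,\Delta,q_0)$ be a follower's own product game, and let $F$ be the set of its states that are acceptable to the leader. Suppose the follower has a rank function with $r$ values, where lower is better and ranks never increase along $\Delta$. Following Yilmaz et al. [2025], let $\mathsf{Val}(q)$ be the least rank that he can force from $q$ on his own. For every state and leader action, he has a move that does not increase $\mathsf{Val}$.

We formalize rational behavior as follows. Outsiders make arbitrary moves that do not increase $\mathsf{Val}$. The leader must eventually end the game with everyone in $F$. Her strategy is *individually rational* if, in every play it allows, a follower recruited in state $q$ ends in a state of value at most $\mathsf{Val}(q)$.

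**Proposition 1.** *There is a template with $nr$ states such that, for all $N$ and $k$, the leader wins its game exactly when she has an individually rational winning strategy with $N$ followers and $k$ partners per round.*

The proofs not given in the main text are in the appendix. Conversely, every plain template arises from followers with a constant rank function. Our lower bounds for plain templates therefore apply to the preference model.

Fixed coalitions are easy to describe.

**Proposition 2.** *Either $\kappa(N)=0$ for all $N$, or a leader who draws all her partners from one fixed set needs that set to contain $N-O(1)$ followers.*

*Proof.* Suppose $\kappa(N_0)>0$. If a fixed set of $k$ followers suffices, the leader can simulate these followers and manage the other $N-k$ with no partner. Hence $N-k<N_0$. ∎

## 4 Main Results

**Theorem 1.** *For every template with $n$ states, exactly one of the following holds.*

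*(a) For all $N$, we have $\kappa(N)\le n-1$. Moreover, the leader wins with $n-1$ partners in $O(N^{n-1})$ rounds, using a sequence of public actions that depends only on $N$.*

*(b) There is $c>0$ such that, for all $N$ and $k$, the outsiders in $\mathcal A[N,k]$ can keep at least $cN-k-1$ followers outside $F$ at all times. In particular, $\kappa(N)\ge cN-1$.*

The constant $c$ and the constant in $O(\cdot)$ depend on the template. We first define a finite monoid and show that (b) holds if it contains no witness. We then turn a witness into a strategy for (a).

### 4.1 The Recruitment Monoid

We work with pairs $(\varphi,R)$, where $\varphi:2^Q\to2^Q$ and $R\subseteq Q\times Q$. Informally, $\varphi(T)$ is the set of states from which a crowd can be driven into $T$, while $R$ records where a single permanent partner can be taken.

**Definition 3.** The *recruitment monoid* $\mathcal M$ is the least set that contains $(\mathrm{id},\mathrm{Id})$ and, for each $a\in\Sigma$, the pair
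$$[a]=(\varphi_a,\Delta_a),\qquad \varphi_a(T)=\{q: D_a(q)\subseteq T\},$$
and is closed under two operations:

- the product $(\varphi,R)(\psi,R')=(\varphi\circ\psi,\,RR')$;
- for idempotent $e=(\varphi,R)$, the stabilization $e^\sharp=(\varphi\circ R^{-1}\circ\varphi,\;R)$.

A *witness* is an element $(\varphi,R)\in\mathcal M$ with $q_0\in\varphi(F)$.

Stabilization expresses that, in the middle of a long repetition, the leader has time to recruit everybody in turn. Let $|x|$ denote the number of sets in the image of the first component of $x$.

**Lemma 1.** *For $(\varphi,R)\in\mathcal M$, the map $\varphi$ is monotone and $\varphi(T)\subseteq R^{-1}(T)$ for all $T$. In particular, $\varphi(\emptyset)=\emptyset$. Also $|xy|\le\min(|x|,|y|)$, and $|e^\sharp|<|e|$ whenever $e^\sharp\ne e$.*

### 4.2 A Linear Lower Bound

Say that outsiders play *evenly* if, under action $a$, those in each state $q$ split as equally as possible among $D_a(q)$. For a configuration $\gamma$ of $\mathcal A[N,k]$, put
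$$d(\gamma,T)=k+1+\#\{\text{followers outside }T\text{ in }\gamma\}.$$

**Definition 4.** Let $C\ge1$. A word $w$ is *$C$-bounded by* $(\varphi,R)$ if $\Delta_w=R$ and
$$d(\gamma,\varphi(T))\le C\,d(\gamma',T)$$
for all $N,k,T$ and all sequences of rounds, from any $\gamma$ to any $\gamma'$, in which the public actions spell $w$ and the outsiders play evenly.

**Lemma 2.**

1. *Each action $a$ is $(n^2+1)$-bounded by $[a]$.*
2. *If $w$ is $C$-bounded by $x$ and $w'$ is $C'$-bounded by $x'$, then $ww'$ is $CC'$-bounded by $xx'$.*
3. *If $w_1,\dots,w_m$, with $m\ge1$, are all $C$-bounded by an idempotent $e$, then $w_1\cdots w_m$ is $C^2$-bounded by $e^\sharp$.*

*Proof.* (1) Let $b$ followers be outside $\varphi_a(T)$ before the round, and $b'$ outside $T$ after it. Each state outside $\varphi_a(T)$ has a $D_a$-successor outside $T$. If that state holds $h$ outsiders, at least $\lfloor h/n\rfloor$ of them move to this successor. Thus $b'\ge(b-k)/n-n$, and
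$$b+k+1\le nb'+n^2+2k+1\le(n^2+1)(b'+k+1).$$

(2) Compose the two inequalities.

(3) Write $e=(\varphi,R)$ and $Z=\varphi(T)$. The concatenation has relation $R^m=R$. By idempotency and Lemma 1, $Z=\varphi(Z)\subseteq R^{-1}(Z)$. Hence $Z\subseteq\varphi(R^{-1}(Z))$, which settles $m=1$.

For $m\ge2$, let $\gamma_i$ be the configuration after $w_1\cdots w_i$. The middle word $w_2\cdots w_{m-1}$ is empty or has relation $R$. So a follower outside $R^{-1}(Z)$ in $\gamma_1$ is outside $Z$ in $\gamma_{m-1}$, whether or not he is recruited in between. Therefore
$$d(\gamma_0,\varphi(R^{-1}(Z)))\le C\,d(\gamma_1,R^{-1}(Z))\le C\,d(\gamma_{m-1},Z)\le C^2d(\gamma_m,T).\qquad∎$$

The constant in (3) does not depend on $m$. Together with Simon's theorem, this yields a constant that does not depend on the word at all.

**Lemma 3.** *There is a constant $C$ such that every word is $C$-bounded by some element of $\mathcal M$.*

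**Proposition 3.** *If $\mathcal M$ has no witness, then (b) holds.*

*Proof.* Let the outsiders play evenly from the initial configuration $\gamma_0$, and let $\gamma$ be reached by actions $w$. By Lemma 3, $w$ is $C$-bounded by some $(\varphi,R)$. Since $q_0\notin\varphi(F)$,
$$N+k+1=d(\gamma_0,\varphi(F))\le C\,d(\gamma,F).$$
Take $c=1/C$. ∎

### 4.3 Synthesis with Few Partners

A witness may contain deeply nested stabilizations, and a direct implementation spends one partner per level. To bound the number of partners, we record only the guarantees that are actually needed.

A *flag* of length $m\ge1$ is a tuple $\mathbf S=(S_1,\dots,S_m)$ with $\emptyset\ne S_1\subsetneq\cdots\subsetneq S_m\subseteq Q$. Necessarily $m\le n$. We write $\mathbf S^{-j}$ for $\mathbf S$ with its $j$-th entry deleted.

**Definition 5.** Judgments $\mathbf S\to_R\mathbf T$, between flags of equal length, are derived by four rules.

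- **Identity.** $\mathbf S\to_{\mathrm{Id}}\mathbf S$.
- **Action.** If $D_a(S_i)\subseteq T_i$ for all $i$, then $\mathbf S\to_{\Delta_a}\mathbf T$.
- **Composition.** If $\mathbf S\to_R\mathbf T$ and $\mathbf T\to_{R'}\mathbf U$, then $\mathbf S\to_{RR'}\mathbf U$.
- **Escort.** If $\mathbf U\to_R\mathbf U$, $RR=R$ and $U_{j+1}\subseteq R^{-1}(U_j)$, then $\mathbf U^{-j}\to_R\mathbf U^{-(j+1)}$.

The escort rule shrinks the $j$-th set from $U_{j+1}$ to $U_j$. It costs one partner, and its premise concerns a longer flag.

**Lemma 4.** *Suppose $\mathbf S\to_R\mathbf T$ is derivable for flags of length $m$. For each $N\ge1$ there is a word $w$ of length $O(N^{n-m})$, with $\Delta_w=R$, that has the following property. Take at most $N$ followers, each with an index $i$ and standing in $S_i$. By playing $w$ with at most $n-m$ partners per round, the leader can ensure that each follower of index $i$ ends in $T_i$.*

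*Proof.* We use induction on the derivation. Identity and action need no partners, and composition concatenates strategies.

For escort, let $w$ be the word for the premise, which needs at most $n-m-1$ partners. Play $w^N$, whose relation is $R$. The followers of index $j$ start in $U_{j+1}$. The leader serves them one at a time, one in each copy of $w$. She keeps the follower being served as a partner throughout that copy and leads him into $U_j$. This is possible because $U_{j+1}\subseteq\Delta_w^{-1}(U_j)$.

During each copy, she applies the premise's strategy to everyone else. She assigns $U_j$ to the followers already served, $U_{j+1}$ to those still waiting, and their own sets to followers of other indices. Each is back in his assigned set when the copy ends. She uses at most $n-m$ partners in total. ∎

For a flag $\mathbf T$, write $\varphi\mathbf T=(\varphi(T_1),\dots,\varphi(T_m))$.

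**Lemma 5.** *If $(\varphi,R)\in\mathcal M$ and both $\mathbf T$ and $\varphi\mathbf T$ are flags, then $\varphi\mathbf T\to_R\mathbf T$ is derivable.*

*Proof.* We use induction on the construction of the element, for all flags at once. The generators are covered by the identity and action rules.

Consider a product with first component $\varphi\circ\psi$. The tuple $\psi\mathbf T$ is weakly increasing. Its entries are distinct and nonempty because their images under $\varphi$ are. So it is a flag, and we compose the two inductive judgments.

Now consider $e^\sharp$, where $e=(\varphi,R)$. Put
$$Z_i=\varphi(T_i),\qquad Y_i=\varphi(R^{-1}(Z_i)).$$
By assumption $\mathbf Y$ is a flag, and so is $\mathbf Z$ by the argument just given. Idempotency and Lemma 1 imply that $\varphi$ fixes every $Z_i$ and $Y_i$, and that
$$Z_i\subseteq Y_i\subseteq R^{-1}(Z_i).$$
Define the flags $\mathbf V_j=(Z_1,\dots,Z_j,Y_{j+1},\dots,Y_m)$, so that $\mathbf V_0=\mathbf Y$ and $\mathbf V_m=\mathbf Z$.

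If $Z_j=Y_j$, then $\mathbf V_{j-1}=\mathbf V_j$. Otherwise
$$\mathbf U=(Z_1,\dots,Z_j,Y_j,\dots,Y_m)$$
is a flag with $\varphi\mathbf U=\mathbf U$. The induction hypothesis for $e$ gives $\mathbf U\to_R\mathbf U$, and escort gives $\mathbf V_{j-1}\to_R\mathbf V_j$.

The induction hypothesis also gives $\mathbf Z\to_R\mathbf T$. Composing these judgments and using $RR=R$, we obtain $\mathbf Y\to_R\mathbf T$. ∎

*Proof of Theorem 1.* If there is no witness, Proposition 3 gives (b). If $(\varphi,R)$ is a witness, then $F$ and $\varphi(F)$ are nonempty. Lemma 5 derives $(\varphi(F))\to_R(F)$, and Lemma 4 with $m=1$ gives (a). The two cases are incompatible for large $N$. ∎

It follows that (a) holds exactly when $(S)\to_R(F)$ is derivable for some $R$ and some $S\ni q_0$. Algorithm 1 searches for such a derivation.

> **Algorithm 1.** Nondeterministic procedure $\mathsf{Run}(\mathbf S)$.
>
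> 1. Set $(\mathbf T,R)\gets(\mathbf S,\mathrm{Id})$.
> 2. Repeat any number of times, choosing one of two steps.
>    - Guess $a$ and a flag $\mathbf T'$ with $D_a(T_i)\subseteq T_i'$ for all $i$. Set $(\mathbf T,R)\gets(\mathbf T',R\Delta_a)$.
>    - Guess a flag $\mathbf U$ and a non-final position $j$ with $\mathbf U^{-j}=\mathbf T$. Let $(\mathbf U',E)\gets\mathsf{Run}(\mathbf U)$. Reject unless $\mathbf U'=\mathbf U$, $EE=E$ and $U_{j+1}\subseteq E^{-1}(U_j)$. Set $(\mathbf T,R)\gets(\mathbf U^{-(j+1)},RE)$.
> 3. Return $(\mathbf T,R)$.

**Theorem 2.** *Deciding whether $\kappa$ is bounded is PSPACE-complete. Hardness holds for plain templates.*

*Proof.* The possible outputs of $\mathsf{Run}(\mathbf S)$ are exactly the pairs $(\mathbf T,R)$ for which $\mathbf S\to_R\mathbf T$ is derivable. Each recursive call lengthens the flag, so the depth is at most $n$. Each level stores $O(n^2+\log|\Sigma|)$ bits. Savitch's theorem [1970] gives membership in PSPACE.

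For hardness, take $m$ complete deterministic automata over a common alphabet. Deciding whether they accept a common word is PSPACE-complete [Kozen, 1977]. Form their disjoint union, with their accepting states as $F$. Add a state $q_0\notin F$ from which every action can lead to each initial state. A common word gives $\kappa(N)=0$ for all $N$. If there is none and $N\ge k+m$, the outsiders send a follower into every automaton, and the leader loses. ∎

### 4.4 The Exact Coalition Size

For lower bounds it helps to have a few special followers. A *team with guests* $(\mathcal A;\mathcal B_1,\dots,\mathcal B_j)$ consists of $N$ copies of $\mathcal A$ and one copy of each $\mathcal B_i$, over a common set of actions. Guests are recruited like other followers and count toward the limit $k$. Everyone must be in his own target at the same time. The team is *$k$-controllable* if the leader wins for every $N\ge0$.

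In this subsection, every template has an absorbing non-target state $\bot$. The next lemma forces the leader to supply a guest from the crowd.

**Lemma 6.** *From a team with $j\ge1$ guests, one can compute a team with $j-1$ guests such that:*

1. *the new crowd template has the states of $\mathcal A$ and $\mathcal B_j$, with their states $\bot$ identified, and four more states, while the other guests keep their states;*
2. *for every $k$, if the new team is $k$-controllable, then so is the old one;*
3. *for $k\ge2$, the converse holds.*

*The construction preserves plainness. A non-plain variant also satisfies (3) for $k=1$.*

**Theorem 3.** *For every $j\ge2$, some plain template with $5j+3$ states has $\sup_N\kappa(N)=j$.*

*Proof.* Use a single action. It moves a crowd member from his initial state to a separate target state, which is absorbing. Add $j$ guests, each starting in a target state $b$ from which the action leads to $b$ or $\bot$. This team is $k$-controllable exactly when $k\ge j$. Apply Lemma 6 $j$ times. The resulting template has $3+5j$ states. ∎

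**Theorem 4.** *For each fixed $k\ge2$, it is undecidable whether a plain template satisfies $\kappa(N)\le k$ for all $N$. For general templates, this is also undecidable for $k=1$.*

Each game $\mathcal A[N,k]$ is finite and can be solved. So Theorem 4 implies that the first team size at which $k$ partners fail has no computable bound in terms of the template's size. The remaining case is decidable.

**Theorem 5.** *It is decidable whether a plain template satisfies $\kappa(N)\le1$ for all $N$.*

## 5 Examples

The following templates are plain. Their only target is an absorbing state $f$, and the first state mentioned is initial.

### 5.1 Dynamic versus Fixed Coalitions

Let the only action allow $q\to\{q,f\}$. The leader sends one follower to $f$ in each round, so $\kappa(N)=1$ for $N\geq1$. A fixed coalition must contain everyone. The element $[a]^\sharp$ is a witness.

A deadline changes the answer. If the only action allows $q\to\{q',f\}$ and $q'\to\{\bot,f\}$, the leader has two rounds in which to recruit each follower. Then $\kappa(N)=\lceil N/2\rceil$, which is case (b).

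### 5.2 Why One Partner Can Be Too Few

Consider two actions:

- $\mathsf{wait}$ allows $p\to\{p,v\}$ and $v\to v$;
- $\mathsf{go}$ allows $p\to\{f,\bot\}$ and $v\to p$.

With two partners, the leader holds one follower in $p$ while she sends the other unfinished followers to $v$ one by one. She then plays $\mathsf{go}$, leads the isolated follower to $f$, and repeats.

With one partner, the outsiders copy the partner's move under $\mathsf{wait}$, and stay put if there is no partner. The team is then never split, and playing $\mathsf{go}$ from $p$ sends an outsider to $\bot$. Hence $\kappa(N)=2$ for all $N\ge2$. The second partner makes it possible to isolate a follower, which is the mechanism behind Lemma 6.

## 6 Conclusion

For identical followers coupled only through the leader's action, the coalition size needed to reach a common target is either less than the number of states of one follower or at least linear in the size of the team. The distinction is PSPACE-complete, although the optimal constant is not computable.

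Two questions remain open. The largest finite value of $\sup_N\kappa(N)$ on $n$ states lies between $n/5-O(1)$ and $n-1$, and we have not determined it. We also do not know whether the one-partner problem is decidable for the particular non-plain templates that arise from preferences through Proposition 1.

## A Omitted Proofs

### Proof of Proposition 1

Use states $(q,p)$, where $p$ records the least value seen so far, and start in $(q_0,\mathsf{Val}(q_0))$. A move $q\to q'$ becomes
$$(q,p)\to(q',\min\{p,\mathsf{Val}(q')\}).$$
It belongs to $D$ exactly when $\mathsf{Val}(q')\le\mathsf{Val}(q)$. The target consists of the pairs with $q\in F$ and $\mathsf{Val}(q)\le p$.

If a follower ends with the least value he has seen, the rationality condition holds for all his recruitments. Conversely, suppose he ends with a value above his least value $p$. Consider the last time his value was $p$. His next move increased it, so he was a partner in that round, and the rationality condition fails.

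Thus a play ends in $F$ and satisfies all rationality conditions exactly when it ends in the new target. ∎

### Proof of Lemma 1

Monotonicity and the inclusion hold for the generators because $\emptyset\ne D_a(q)\subseteq\Delta_a(q)$. They are preserved by products. For an idempotent $(\varphi,R)$, write $\rho=R^{-1}$ and compare maps pointwise. Then $\varphi\rho\varphi\subseteq\rho^3=\rho$, so stabilization preserves them as well. The bound on $|xy|$ holds for any composition of maps.

Put $\varphi^\sharp=\varphi\rho\varphi$. Since $\varphi\subseteq\rho$,
$$\varphi^\sharp=\varphi\rho\varphi\varphi\varphi\subseteq\varphi\rho\varphi\rho\varphi\subseteq\varphi\rho\rho\rho\varphi=\varphi^\sharp.$$
The middle map is $\varphi^\sharp\varphi^\sharp$, so $\varphi^\sharp$ is idempotent. Its image is contained in that of $\varphi$. If the images are equal, then $\varphi^\sharp$ fixes every $\varphi(T)$, and $\varphi^\sharp=\varphi^\sharp\varphi=\varphi$. ∎

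### Proof of Lemma 3

We prove the following by induction on $s$.

> For every $C$ there is $C'$ such that any concatenation of words, each $C$-bounded by an element $x$ with $|x|\le s$, is $C'$-bounded by some element of $\mathcal M$.

The lemma is the case $s=2^n$, $C=n^2+1$. For $s=0$, the only concatenation is the empty word, which is $1$-bounded by the identity.

Let $s\ge1$. Call the given words *blocks*, and label each with its element. Call a sequence of blocks *calm* if no nonempty segment has, as the product of its labels, an idempotent $e$ with $e^\sharp\ne e$.

Take Simon's tree for a calm sequence. Every idempotent label in it satisfies $e^\sharp=e$. By Lemma 2(2) and (3), passing from children to parent at most squares the constant. So a calm sequence is $C_1$-bounded by the product of its labels, where $C_1=C^{2^{9|\mathcal M|}}$.

Cut an arbitrary sequence, from the left, into shortest non-calm pieces and a calm remainder. By minimality, each piece has the form $uvb$, where $u$ and $v$ are calm and possibly empty, $b$ is one block, and the labels of $vb$ multiply to an idempotent $e\ne e^\sharp$.

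The word $vb$ is $C_1C$-bounded by $e$. By Lemma 2(3) with $m=1$, it is $(C_1C)^2$-bounded by $e^\sharp$. The piece is therefore $C_1^3C^2$-bounded by an element $xe^\sharp$, and Lemma 1 gives
$$|xe^\sharp|\le|e^\sharp|<|e|\le s.$$
Apply the induction hypothesis to the pieces, and attach the remainder by Lemma 2(2). ∎

### Proof of Lemma 6

Let $\mathcal A'$ be the disjoint union of $\mathcal A$, $\mathcal B_j$ and new states $p,u,v,f$, with the states $\bot$ identified. Its initial state is $p$. Its only target is $f$, which every action fixes. Old actions act as before on old states. There are three new actions:

- $\mathsf{pick}$ allows $p\to\{u,v\}$, $u\to\{u,v\}$ and $v\to v$;
- $\mathsf{start}$ sends $u$ to the initial state of $\mathcal B_j$, and $v$ to that of $\mathcal A$;
- $\mathsf{end}$ sends the targets of $\mathcal B_j$ to $f$, and the targets of $\mathcal A$ to $p$.

The other guests are unaffected by $\mathsf{pick}$ and $\mathsf{start}$. The action $\mathsf{end}$ sends their old targets to their initial states, which become their only targets. All unspecified moves lead to $\bot$. On the new moves, $D=\Delta$. This gives (1).

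For (3), suppose all unfinished followers are in $p$ and the remaining guests are in their initial states. The leader plays $\mathsf{pick}$ repeatedly. With one partner she puts a chosen follower in $u$ and keeps him there. With a second she sends the others to $v$, one at a time. She then plays $\mathsf{start}$, wins the old game, and plays $\mathsf{end}$. The chosen follower is now in $f$, and everyone else is back where he began. Repeating this wins.

For (2), suppose the leader does not win the old game with $N_0\ge1$ crowd members. Finite reachability games are determined, so the outsiders have a strategy that forever keeps someone outside his target. In the new game take $N=N_0+k$, and let outsiders always choose $v$ under $\mathsf{pick}$.

To avoid $\bot$, the leader must play $\mathsf{pick}$ at least once, then $\mathsf{start}$, and then only old actions until she plays $\mathsf{end}$. At least $N_0$ followers enter $\mathcal A$. There are two cases.

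- If nobody enters $\mathcal B_j$, an $\mathsf{end}$ that avoids $\bot$ restores the initial configuration.
- Otherwise, the outsiders apply their old strategy to one follower in $\mathcal B_j$, to $N_0$ followers in $\mathcal A$, and to the other guests. Then $\mathsf{end}$ sends someone to $\bot$.

In neither case does the leader win.

For the variant, let $D_{\mathsf{pick}}$ send $p$ and $u$ only to $v$. The proof of (2) is unchanged, and the second partner in (3) is no longer needed. ∎

### Proof of Theorem 4

Let $M$ be a deterministic machine with counters $x_1,x_2,x_3$, initially zero. Its instructions increment a counter, test a counter for zero and decrement it if it is positive, or halt. It is undecidable whether the sum of the counters is unbounded along the run of $M$. Indeed, the third counter can count the steps of a two-counter machine [Minsky, 1967].

Fix $k\ge2$. We build a plain team with guests that is $k$-controllable exactly when the sum is unbounded. Lemma 6 then removes the guests.

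**The team.** The crowd has *counter states* $x_0,\dots,x_3$, a *pool* $y$, and states $g,g_0,g_1,\bot$. It starts in $x_0$, and its only target is $y$. There are three kinds of guests:

- $k-1$ *anchors*, each with initial and target state $b$;
- $k+1$ *coins*, each with initial and target state $h$, and further states $0$ and $1$;
- one deterministic *monitor*, described below.

The actions are listed in the table. States that are not mentioned stay unchanged.

| Action | Effect |
|---|---|
| $\mathsf{zero}_i$ | $x_i\to\bot$ |
| $\mathsf{dec}_i$ | $x_i\to\{x_i,y\}$, and $b\to\{b,\bot\}$ for each anchor |
| $\mathsf{reset}$ | $x_1,x_2,x_3\to x_0$ |
| $\mathsf{open}$ | $y\to g$ |
| $\mathsf{cut}$ | $g\to\{g_0,g_1\}$ |
| $\mathsf{toss}$ | $h\to\{0,1\}$ for each coin |
| $\mathsf{keep}_\beta$, for $\beta\in\{0,1\}^{k+1}$ | coin $t$ goes to $h$ if it shows $\beta_t$, and to $\bot$ otherwise; $g_\sigma\to g$ and $g_{1-\sigma}\to y$, where $\sigma$ is the parity of $\beta$ |
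| $\mathsf{close}_i$ | $g\to x_i$ |

Let $\mathsf{inc}_i$ stand for any word in $\mathsf{open}\,(\mathsf{cut}\ \mathsf{toss}\ \mathsf{keep})^*\,\mathsf{close}_i$, where each $\mathsf{keep}$ may have any subscript.

The monitor confines the leader to a sequence of *phases*. Each phase follows the control graph of $M$ from its initial location.

- An increment of $x_i$ is played as $\mathsf{dec}_0\,\mathsf{inc}_i$.
- The two branches of a test of $x_i$ are played as $\mathsf{zero}_i$ and as $\mathsf{dec}_i\,\mathsf{inc}_0$.
- At any location of $M$, the leader may end the phase with $\mathsf{zero}_0\,\mathsf{reset}\,\mathsf{dec}_0$.

This is a deterministic finite-state condition. The monitor moves to $\bot$ when it is violated, and all its other states are targets.

**Unbounded sum.** Under $\mathsf{dec}_i$, the leader recruits all anchors and keeps them in $b$. Her remaining partner lets her remove at least one follower from $x_i$, if there is any.

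Under $\mathsf{inc}_i$, while $g$ holds at least two followers, she plays $\mathsf{cut}$ and sends one partner to each side. After $\mathsf{toss}$, she plays the $\mathsf{keep}$ that matches the coins. The group in $g$ strictly shrinks. She closes once it has at most one member, so $\mathsf{inc}_i$ adds at most one follower to $x_i$.

She maintains ideal counters $z_0,\dots,z_3$, initially $(N,0,0,0)$, which she updates with exact increments, decrements and resets. By the two preceding paragraphs, $x_i$ holds at most $z_i$ followers after each operation.

In each phase she simulates $M$ truthfully on $z_1,z_2,z_3$ until $z_0=0$. This happens because the sum is unbounded and changes by at most one per instruction. She then ends the phase, which lowers the ideal total by one. All her zero tests are safe. After $N$ phases, the whole crowd is in $y$ and all guests are in their targets.

**Bounded sum.** Let $B$ bound the sum, and take $N=B+3$. Under $\mathsf{dec}_i$, outsiders in $x_i$ stay there, and any unrecruited anchor goes to $\bot$. Under $\mathsf{toss}$, some coin is an outsider. The outsiders use it to make the parity point to a nonempty side, if there is one.

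Consider a play in which nobody reaches $\bot$. Then each $\mathsf{dec}_i$ removes at most one follower from $x_i$. Each completed $\mathsf{inc}_i$ adds at least one, provided the pool was nonempty when it began.

Let $\tau$ be the number of followers in counter states. A pair consisting of $\mathsf{dec}$ and $\mathsf{inc}$ never lowers $\tau$, because a follower removed by $\mathsf{dec}$ makes the pool nonempty. If $\tau<N$ and the pair leaves $\tau$ unchanged, then it removed exactly one follower and added exactly one.

We claim that every phase begins with $\tau\ge N-1$ and with $x_1,x_2,x_3$ empty. This holds initially. Suppose it holds for some phase, and the leader ends that phase.

If $\tau=N-1$ at that moment, then $\tau$ was $N-1$ between all instructions of the phase. The simulation was therefore exact, and $x_1,x_2,x_3$ hold at most $B<N-1$ followers in total. So $x_0$ is nonempty and $\mathsf{zero}_0$ sends a follower to $\bot$, a contradiction. Hence $\tau=N$ at that moment, and the next phase begins with $\tau\ge N-1$. This proves the claim.

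Within an instruction, $\tau$ drops by at most one. Thus $\tau\ge N-2>0$ at all times, and the leader never wins.

**One partner.** For $k=1$, use the same construction, but let $D_{\mathsf{cut}}$ send $g$ only to $g_0$. One partner, sent to $g_1$, then splits any group of at least two followers. The rest of the argument is unchanged. Remove the guests with the non-plain variant of Lemma 6. ∎

### Proof of Theorem 5

We add one forced edge per round to the capacity game of Bertrand et al. [2019] and follow their argument. Since $D=\Delta$, recruiting never hurts, so we may assume that the leader always takes exactly one partner.

**The abstract game.** Positions are nonempty subsets of $Q$, starting from $S_0=\{q_0\}$. At $S_t$, the leader chooses an action $a$ and an edge of $\Delta_a$ that starts in $S_t$. Her opponent chooses a relation $G_t\subseteq\Delta_a$ with domain $S_t$ that contains this edge. The next position is $S_{t+1}=G_t(S_t)$.

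An *accumulator* is a sequence of sets $X_t\subseteq S_t$ with $G_t(X_t)\subseteq X_{t+1}$. Round $t$ is an *entry* if $G_t$ has an edge from $S_t\setminus X_t$ to $X_{t+1}$. The leader wins if some $S_t\subseteq F$, or if some accumulator has infinitely many entries.

A Büchi automaton can guess the accumulator, so this condition is $\omega$-regular. In finite games with such conditions, the winner is computable and has a finite-memory winning strategy [Büchi and Landweber, 1969]. It remains to show that the leader wins this game exactly when $\kappa(N)\le1$ for all $N$.

**The leader wins the abstract game.** She applies her strategy to the occupied states and used edges of the real game. The number of followers in an accumulator never decreases, and it increases at each entry. There are therefore finitely many entries, so she reaches $F$.

**The opponent wins the abstract game.** Let his strategy have $\mu$ memory states, and put $B=\mu4^n$. Along any finite play consistent with it, an accumulator has at most $B$ entries. Otherwise two entry rounds have the same memory state, position and accumulator set, and the leader wins by repeating the segment between them.

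Take $N=n(2n)^B$. Suppose each state of $S_t$ holds at least $n$ followers. The outsiders can then realize $G_t$ so that each edge leaving a state with $h$ followers carries at least $\lfloor h/n\rfloor\ge h/(2n)$ of them. The partner is counted on his own edge.

We show by induction on $t$ that every $q\in S_t$ holds at least $n$ followers. For $s\le t$, let $Y_s\subseteq S_s$ be the set of states from which $q$ is reachable through $G_s,\dots,G_{t-1}$. The sets $S_s\setminus Y_s$ form an accumulator, and $Y_0$ holds all $N$ followers.

In a round that is not an entry, every follower in $Y_s$ moves to $Y_{s+1}$. In an entry round, at least a $1/(2n)$ fraction do so, because each state of $Y_s$ has an edge to $Y_{s+1}$. Hence $Y_t=\{q\}$ holds at least $N/(2n)^B=n$ followers.

The outsiders can thus realize the opponent's strategy forever. No position is contained in $F$, so $\kappa(N)>1$. ∎
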